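\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\mathsf{top}}
\newcommand{\KL}{\mathbb{D}_{\mathsf{KL}}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{The Exact Error Exponent for Recovering Top-Two and Top-$T$ Answers in Multi-Choice Crowdsourcing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the top-two crowdsourcing model of Jeong and Chung, each task has a correct answer, a confusing answer, and its own unknown confusion probability. Existing bounds for recovering the two answers leave gaps of unspecified constants and logarithmic factors. We determine the exact error exponent for every sampling probability $s\le 1/2$. A polynomial-time algorithm that knows neither the worker reliabilities nor the confusion probabilities attains, on each task, the exponent of an oracle that knows both. This gives a sharp threshold for recovering the answers of all tasks. The same results hold in the top-$T$ model, whose analysis was left open, as $s\to0$. Some restriction on $s$ is necessary: at $s=1$, no estimator attains the oracle exponent without knowing the confusion probability.
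\end{abstract}

\section{Introduction}

Crowd workers give wrong answers because they are unreliable, and also because some tasks offer a second plausible choice. \citet{JC} separated these two effects. In their model, worker $i$ guesses at random with probability $1-p_i$. Otherwise, on task $j$, the worker picks the correct answer $g_j$ with probability $q_j$ and a confusing answer $h_j$ with probability $1-q_j$. Each of $n$ workers sees each of $m$ tasks with probability $s$.

Their main guarantee (their Theorem 2 and Corollary 2) is that a two-stage algorithm recovers all pairs $(g_j,h_j)$ with probability $1-\epsilon$ if
\[
s=\Omega\Big(\frac{\log(m/\epsilon)}{\delta^2\|p\|_2^2}+\frac{\log(m/\epsilon)}{n\overline D}\Big),\qquad \delta\asymp\rho\min\{1,\overline D\}.
\]
Here $\overline D$ is an average KL-divergence for the hardest task, and $\rho$ is a lower bound on all response probabilities. The guarantee assumes $\|p\|_2^2=\Theta(n)$ and $n=O(m/\log m)$. Their converse for a given crowd requires only $s>1/(4n\overline D)$. They also propose a model with $T$ plausible answers and leave its analysis open.

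The obstacle to a sharp result is $q_j$. Reliabilities are shared by all tasks and can be learned accurately, but $q_j$ affects only the responses to task $j$. An error of constant size in its estimate is therefore as likely, on the exponential scale, as a wrong answer. Such an error matters, because the optimal relative weights of the workers depend on $q_j$. It is thus unclear whether one estimator can be optimal for all difficulties at once.

We show that it can. Our contributions are the following.
\begin{itemize}
\item \emph{Exact exponent and sharp threshold.} For $s\le1/2$ we prove that the optimal error probability on task $j$ is $\exp(-(1+o(1))J_j)$, for an explicit $J_j$ depending on $p$ and $q_j$. The bounds are uniform as $q_j\downarrow1/2$. They allow $\|p\|_2^2=o(n)$, perfectly reliable workers, and more workers than tasks.
\item \emph{Top-$T$ model.} For every $T$ smaller than the number of choices, and every $s$, we attain at least a fraction $1-s$ of the oracle exponent. The exponent is thus exact under sparse sampling.
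\item \emph{Limit of adaptation.} For $s=1$ we construct crowds for which not knowing $q_j$ strictly reduces the exponent.
\end{itemize}

\section{Related works}

\paragraph{Dawid--Skene model.}
In the model of \citet{DS}, all tasks are equally difficult. \citet{KOS} obtained order-optimal budgets, and \citet{ZCZJ} analyzed spectral initialization followed by likelihood refinement. Like \citet{JC}, we use this two-stage design. \citet{GLZ} found the exact exponent for this model and showed that a plug-in MLE attains it. Their argument needs accurate estimates of all nuisance parameters, which are unavailable here. Our converse uses the classical tilting argument, as theirs does.

\paragraph{Task difficulty.}
\citet{KO} and \citet{SBW} study binary tasks of varying difficulty and obtain rates up to constant or logarithmic factors. We know of no earlier exact exponent for the top-two or top-$T$ model.

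\paragraph{Universal hypothesis testing.}
Our second stage adds to each log-likelihood the oracle exponent of the corresponding hypothesis. This is the competitive minimax rule of \citet{FM}; see also \citet{LM} for general conditions under which prescribed exponents are achievable. Whether such a rule reaches the full oracle exponent depends on the model, and it need not \citep{HWM}. Our main new step is to prove that it does here (Proposition~\ref{prop:key}). Its sparse case is an inequality for the Chernoff--Hellinger divergence of \citet{AS}.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $e_k$ for the $k$-th unit vector. The positive constants $c,C$ may change from line to line.

\section{Model and Problem Setup}

There are $n$ workers, $m\ge2$ tasks and $K\ge3$ choices. Fix $1\le L\le T\le K-1$. Let $\Theta$ be the set of probability vectors on $[K]$ with at most $T$ nonzero entries. Task $j$ has an unknown \emph{soft label} $\pi_j\in\Theta$, and worker $i$ has an unknown reliability $p_i\in[0,1]$. Put
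\[
\mu(y,x):=yx+\frac{1-y}{K},\qquad \mu_i(x):=\mu(p_i,x),\qquad S:=s\|p\|^2 .
\]
The responses $A_{ij}$ are independent, $s$ is known, and
\begin{equation}\label{eq:model}
\P(A_{ij}=k)=s\,\mu_i(\pi_{jk})\quad(k\in[K]),\qquad \P(A_{ij}=0)=1-s .
\end{equation}

Write $\pi_{(1)}\ge\dots\ge\pi_{(K)}$ for the sorted entries of $\pi$. Let $\Theta^\circ$ consist of those $\pi\in\Theta$ with $\pi_{(1)}>\dots>\pi_{(L+1)}$. For such $\pi$, let $\tp(\pi)$ be the ordered list of the labels with the $L$ largest entries. The goal is to recover $\tp(\pi_j)$. The top-two model is the case $T=L=2$, where $\pi_j=q_je_{g_j}+(1-q_j)e_{h_j}$ and $\tp(\pi_j)=(g_j,h_j)$. Taking $L=T$ gives the top-$T$ problem, and $L=1$ asks for the ground truth only.

\paragraph{Oracle exponent.}
For $1\ge\alpha>\beta\ge0$ define
\begin{gather*}
H_i(\alpha,\beta):=\big(\sqrt{\mu_i(\alpha)}-\sqrt{\mu_i(\beta)}\big)^2
=\frac{p_i^2(\alpha-\beta)^2}{\big(\sqrt{\mu_i(\alpha)}+\sqrt{\mu_i(\beta)}\big)^2},\\
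J(\alpha,\beta):=-\sum_{i=1}^n\log\big(1-sH_i(\alpha,\beta)\big),\qquad
I(\alpha,\beta):=s\sum_{i=1}^nH_i(\alpha,\beta).
\end{gather*}
These quantities are nondecreasing in $\alpha$ and nonincreasing in $\beta$. For $\pi\in\Theta^\circ$ set
\[
J(\pi):=\min_{\ell\le L}J(\pi_{(\ell)},\pi_{(\ell+1)}),\qquad
I(\pi):=\min_{\ell\le L}I(\pi_{(\ell)},\pi_{(\ell+1)}).
\]
In the top-two model,
\[
J(\pi_j)=\min\{J(q_j,1-q_j),\,J(1-q_j,0)\}.
\]
The first term corresponds to exchanging $g_j$ and $h_j$, and the second to replacing $h_j$ by an implausible answer. Since $\mu_i(\alpha)\ge\alpha/K$, we have $H_i\le\min\{1,Kp_i^2\}$. Hence
\begin{equation}\label{eq:IJ}
(1-s)J\le I\le J\ \ (s<1),\qquad I\le KS,\qquad J\le 2KS\ \ (s\le1/2).
\end{equation}
We treat two settings together, each with its own target exponent $F$:
\begin{itemize}
\item[\textbf{(a)}] $T=L=2$, $s\le1/2$, and $F:=J$;
\item[\textbf{(b)}] $T$, $L$ and $s$ are arbitrary, and $F:=I$.
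\end{itemize}
We write $F_p$ when the dependence on $p$ matters.

\paragraph{Compatibility of the exponents.}
The Chernoff divergence between the responses under soft labels $\pi$ and $\theta$ is
\[
D_t(\pi,\theta):=-\sum_{i=1}^n\log\Big(1-s+s\sum_{k=1}^K\mu_i(\pi_k)^t\mu_i(\theta_k)^{1-t}\Big),\qquad t\in[0,1].
\]
The next proposition says that two soft labels with different answers are far enough apart for one test to give each its own exponent, even if their difficulties differ.

\begin{prop}\label{prop:key}
In either setting, let $p\in[0,1)^n$, and let $\pi,\theta\in\Theta^\circ$ satisfy $\tp(\pi)\ne\tp(\theta)$. There is $t\in(0,1)$ such that
\[
D_t(\pi,\theta)\ge tF(\pi)+(1-t)F(\theta).
\]
\end{prop}

The proof is in Appendix~\ref{app:key}. The difficulty is that a single $t$ has to serve workers of all reliabilities.

\section{Proposed Algorithm}

The algorithm has two tuning parameters $\xi,\eta\in(0,1/2)$. It splits the tasks into two halves and decodes each half with reliabilities estimated from the other. Every response to a task is therefore available for decoding that task.

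\subsection{Stage 1: Initial estimates using SVD}

Following a suggestion of \citet{JC}, we first add a little noise to the responses. The resulting data follow \eqref{eq:model} with reliabilities $p':=(1-\xi)p$. Define
\[
Z_{ijk}:=\one(A_{ij}=k)-\tfrac1K\one(A_{ij}\neq0),\qquad\text{so that}\quad
\E Z_{ijk}=s\,p'_i\big(\pi_{jk}-\tfrac1K\big).
\]
With rows indexed by $i$ and columns by $(j,k)$, this mean is a matrix of rank one. Each $\pi_j$ has a zero entry, so $\min_k\E Z_{ijk}=-sp_i'/K$. This identifies $p'$, including its scale.

\begin{algorithm}[ht]
\caption{Spectral estimation}\label{alg:one}
\begin{algorithmic}[1]
\STATE Independently with probability $\xi$, replace each nonzero $A_{ij}$ by a uniform label.
\STATE Split $[m]$ into sets of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Run steps 3 and 4 with each set as $\mathcal J$.
\STATE Let $\hat M$ be a best rank-one approximation of the $n\times K|\mathcal J|$ matrix $(Z_{ijk}/s)_{j\in\mathcal J}$. Let $\hat p_i$ be the projection onto $[0,1-\xi]$ of $-\frac{K}{|\mathcal J|}\sum_{j\in\mathcal J}\min_k\hat M_{ijk}$.
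\STATE Assign $\hat p$ to every task $j\notin\mathcal J$, and set $\tilde\pi_{jk}:=\frac1K+\frac{1}{s\|\hat p\|^2}\sum_i\hat p_iZ_{ijk}$ (or $\frac1K$ if $\hat p=0$).
\end{algorithmic}
\end{algorithm}

\subsection{Stage 2: Corrected maximum likelihood}

Let $\G\subset\Theta^\circ$ be a finite set that is invariant under permutations of the labels and contains a point within $\ell_\infty$-distance $\eta$ of every point of $\Theta^\circ$. Its size depends only on $K$ and $\eta$, and is $O(K^2/\eta)$ in the top-two model. Stage 2 does not plug in an estimate of the difficulty. It maximizes over the difficulty and gives each candidate a bonus nearly equal to its oracle exponent.

\begin{algorithm}[ht]
\caption{Corrected MLE}\label{alg:two}
\begin{algorithmic}[1]
\STATE Run Algorithm~\ref{alg:one} and keep its noisy responses.
\STATE For each task $j$, using the vector $\hat p$ assigned to it, compute
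\begin{equation}\label{eq:rule}
\hat\pi_j\in\argmax_{\theta\in\G}\Big\{\sum_{i:A_{ij}\ne0}\log\mu(\hat p_i,\theta_{A_{ij}})+(1-\xi)F_{\hat p}(\theta)\Big\}.
\end{equation}
\STATE Output the lists $\tp(\hat\pi_j)$.
\end{algorithmic}
\end{algorithm}

The cost is two rank-one approximations and $O(nm|\G|)$ further operations for fixed $K$.

\section{Performance Analysis}

We begin with the first stage.

\begin{thm}[Guarantees for Algorithm~\ref{alg:one}]\label{thm:one}
There are $c,C>0$, depending only on $K$, with the following property. Let $\delta\in(0,1]$, and suppose that $\delta^2S\ge C\max\{1,n/m\}$ and $\delta^2msS\ge C\log(n+m)$. Then, for each of the two vectors $\hat p$ and each task $j$,
\[
\P\big(\|\hat p-p'\|>\delta\|p'\|\big)\le e^{-c\delta^2msS},\qquad
\P\big(\|\tilde\pi_j-\pi_j\|_\infty>\delta\big)\le Ce^{-c\delta^2S}.
\]
\end{thm}

In particular, $\max_k\tilde\pi_{jk}$ estimates $q_j$ at the rate of Theorem 1 of \citet{JC}, under weaker assumptions. The proof is in Appendix~\ref{app:one}. Our main result concerns the complete algorithm.

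\begin{thm}[Guarantees for Algorithm~\ref{alg:two}]\label{thm:main}
For all $\epsilon,\rho\in(0,1)$ there are $\xi,\eta,C$, depending only on $(K,\epsilon,\rho)$, such that the following holds in settings \textup{(a)} and \textup{(b)}. Suppose that
\begin{equation}\label{eq:cond}
S\ge C\max\{1,n/m\}\qquad\text{and}\qquad msS\ge C\log(n+m).
\end{equation}
Then every task $j$ with $\pi_j\in\Theta^\circ$ and $\min_i\mu_i(\pi_{j(L)})\ge\rho$ satisfies
\[
\P\big(\tp(\hat\pi_j)\ne\tp(\pi_j)\big)\le C\exp\big(-(1-\epsilon)F(\pi_j)\big).
\]
\end{thm}

The proof is in Appendix~\ref{app:two}. No lower bound on the gaps between the plausible answers is assumed. For $\rho\le1/K$, the condition on $\rho$ holds if \emph{either} $\max_ip_i\le1-K\rho$ \emph{or} $\pi_{j(L)}\ge\rho$. When $L=1$ it always holds with $\rho=1/K$. Since $S\le ns$, we have
\begin{equation}\label{eq:ms}
ms\ge mS/n .
\end{equation}
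Thus, in the regime $n=O(m/\log m)$ of \citet{JC}, condition \eqref{eq:cond} only asks that $S$ exceed a constant.

The next theorem shows that the exponent cannot be improved, even by an oracle.

\begin{thm}[Converse]\label{thm:conv}
Let $s\le1/2$ and $\pi_1,\dots,\pi_m\in\Theta^\circ$. Obtain $\pi_j^\dagger$ from $\pi_j$ by exchanging two entries that attain the minimum in $J(\pi_j)$. Draw the soft label of each task $j$ uniformly from $\{\pi_j,\pi_j^\dagger\}$, independently over $j$. Then any estimator, even one that knows $p$ and these pairs, errs on task $j$ with probability at least
\[
\varepsilon_j:=\tfrac12\exp\big(-J(\pi_j)-2\sqrt{J(\pi_j)}\big).
\]
It is correct on all tasks with probability at most $\exp(-\sum_j\varepsilon_j)$.
\end{thm}

By \eqref{eq:IJ}, Theorems~\ref{thm:main} and~\ref{thm:conv} identify $J(\pi_j)$ as the exact exponent in the top-two model for all $s\le1/2$, and for every $T$ and $L$ as $s\to0$. They also locate the threshold for exact recovery.

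\begin{cor}[Sharp threshold]\label{cor:thr}
Fix $K$ and $\epsilon,\rho\in(0,1)$. Let $m\to\infty$ with $n=o(mS)$, and suppose that all tasks meet the assumptions on $\pi_j$ in Theorem~\ref{thm:main}. Assume either that $T=L=2$ and $s\le1/2$, or that $s\to0$.
\begin{enumerate}
\item[(i)] If $\sum_je^{-(1-\epsilon)J(\pi_j)}\to0$, then Algorithm~\ref{alg:two}, with suitable fixed $\xi,\eta$, recovers all lists with probability tending to one.
\item[(ii)] If $\sum_je^{-(1+\epsilon)J(\pi_j)}\to\infty$, then for every estimator there are permutations of the entries of $\pi_1,\dots,\pi_m$ under which it recovers all lists with probability tending to zero.
\end{enumerate}
\end{cor}

For top-two tasks of a common difficulty $q$, the threshold is
\[
\min\{J(q,1-q),\,J(1-q,0)\}=\log m .
\]
For example, fix $q\in(1/2,1)$, and let a fraction $\alpha$ of the workers have $p_i=1$ and the rest $p_i=0$. As $s\to0$, the critical number of responses per task is
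\[
ns=\frac{(1+o(1))\log m}{\alpha\min\{1-2\sqrt{q(1-q)},\;1-q\}} .
\]
Ordering the two answers is the bottleneck for $q<4/5$, and finding the confusing answer is the bottleneck for $q>4/5$.

Finally, the restriction on $s$ in setting (a) cannot simply be removed.

\begin{thm}[No adaptation under full sampling]\label{thm:dense}
Let $T=L=2$, $s=1$ and $1/2<q<q'\le2/3$. There are $c>0$ and a finite block of workers with the following property. If the crowd consists of $N$ copies of the block and $N$ is large, then any estimator, even one that knows $p$, errs on a given task with probability at least $e^{-(1-c)J(\pi)}$ for one of the two soft labels
\[
\pi=qe_1+(1-q)e_2,\qquad \pi=(1-q')e_1+q'e_2 .
\]
\end{thm}

Theorems~\ref{thm:conv} and~\ref{thm:dense} and Corollary~\ref{cor:thr} are proved in Appendix~\ref{app:conv}.

\section{Discussion}

Under sparse random assignment, unknown task difficulties and unknown worker reliabilities do not reduce the error exponent. Several questions remain. We have not found the largest $s$ for which this is true in the top-two model. For $T>2$ and constant $s$, our exponent is only within a factor $1-s$ of the oracle's. We treat $K$ as fixed, do not claim that \eqref{eq:cond} is necessary, and do not optimize the grid size or the constant in the estimation of $q_j$.

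\appendix

\section{Proof of Proposition~\ref{prop:key}}\label{app:key}

\subsection{An inequality for two labels}

\begin{lem}\label{lem:two}
Let $\alpha>\beta\ge0$ and $\alpha'>\beta'\ge0$. There is $t\in(0,1)$ such that, for every $v>0$, the numbers $(a,b,a',b'):=(\alpha+v,\beta+v,\alpha'+v,\beta'+v)$ satisfy
\begin{equation}\label{eq:two}
a^t(b')^{1-t}+b^t(a')^{1-t}\le2t\sqrt{ab}+2(1-t)\sqrt{a'b'} .
\end{equation}
\end{lem}

\begin{proof}
At $t=1/2$, the right side minus the left side equals $(\sqrt a-\sqrt{a'})(\sqrt b-\sqrt{b'})$. This settles the case $(\alpha-\alpha')(\beta-\beta')\ge0$. The inequality is symmetric under $(a,b,t)\leftrightarrow(a',b',1-t)$, so we may now assume $\beta<\beta'<\alpha'<\alpha$. Consider the positive functions of $v$
\[
U:=\log(a/a'),\qquad W:=\tfrac12\log(a'/b'),\qquad V:=\log(b'/b).
\]
For $x<y$, the logarithmic derivative in $v$ of $\int_x^y\frac{du}{u+v}$ is minus a weighted average of $1/(u+v)$ over $u\in[x,y]$. Therefore
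\[
\frac{d\log U}{dv}\ge-\frac1{a'}\ge\frac{d\log W}{dv}\ge-\frac1{b'}\ge\frac{d\log V}{dv}.
\]
So $f_1:=U/W$ is nondecreasing and $f_2:=V/W$ is nonincreasing. For any $v_1,v_2$ we then have $\min(f_1,f_2)(v_1)\le\max(f_1,f_2)(v_2)$: use $f_1$ if $v_1\le v_2$, and $f_2$ otherwise. Hence the number $\gamma:=\sup_v\min(f_1,f_2)(v)\in(0,\infty)$ lies between $f_1(v)$ and $f_2(v)$ for every $v$. Equivalently,
\begin{equation}\label{eq:between}
\Big|\frac{U+V}2-\gamma W\Big|\le|z|,\qquad\text{where } z:=\frac{V-U}2=\frac12\log\frac{a'b'}{ab}.
\end{equation}

Take $t:=1/(2+\gamma)<1/2$, which does not depend on $v$. Since $1-t=(1+\gamma)t$,
\[
\delta:=\frac t2\log\frac ab-\frac{1-t}2\log\frac{a'}{b'}=t\Big(\frac{U+V}{2}-\gamma W\Big),
\]
and \eqref{eq:between} gives $|\delta|\le t|z|$. After division by $2(ab)^{t/2}(a'b')^{(1-t)/2}$, inequality \eqref{eq:two} reads
\[
\cosh\delta\le te^{-(1-t)z}+(1-t)e^{tz}.
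\]
Convexity of the exponential gives $e^{-tz}\le2te^{-(1-t)z}+(1-2t)e^{tz}$. Adding $e^{tz}$ and halving shows that the right side of the last display is at least $\cosh(tz)\ge\cosh\delta$.
\end{proof}

\subsection{Setting (b)}

Let $\ell$ be the first position at which $\tp(\pi)$ and $\tp(\theta)$ differ, and let $k$ and $k'$ be their respective entries there. Then
\begin{equation}\label{eq:inv}
\pi_k=\pi_{(\ell)}>\pi_{(\ell+1)}\ge\pi_{k'},\qquad
\theta_{k'}=\theta_{(\ell)}>\theta_{(\ell+1)}\ge\theta_k .
\end{equation}
Take $t$ from Lemma~\ref{lem:two} with $(\alpha,\beta,\alpha',\beta')=(\pi_k,\pi_{k'},\theta_{k'},\theta_k)$. For $p_i>0$ we have $\mu_i(x)=p_i(x+v_i)$ with $v_i=(1-p_i)/(Kp_i)>0$. By homogeneity, \eqref{eq:two} holds for $(a,b,a',b')=(\mu_i(\alpha),\mu_i(\beta),\mu_i(\alpha'),\mu_i(\beta'))$. It holds trivially when $p_i=0$. Since $-\log(1-x)\ge x$,
\[
D_t(\pi,\theta)\ge s\sum_i\sum_{l\in[K]}\big[t\mu_i(\pi_l)+(1-t)\mu_i(\theta_l)-\mu_i(\pi_l)^t\mu_i(\theta_l)^{1-t}\big].
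\]
Every bracket is nonnegative. Keeping only $l\in\{k,k'\}$ and applying \eqref{eq:two} gives
\[
D_t(\pi,\theta)\ge tI(\pi_k,\pi_{k'})+(1-t)I(\theta_{k'},\theta_k)\ge tI(\pi)+(1-t)I(\theta),
\]
where the last step uses \eqref{eq:inv} and monotonicity.

\subsection{Setting (a)}

Let $q,q'\in(1/2,1)$ be the largest entries of $\pi,\theta$. We choose $t$ from $\pi$ and $\theta$ alone and argue for one worker $i$ at a time. Let $B_t$ denote that worker's factor in $e^{-D_t(\pi,\theta)}$.

\paragraph{Case I: the supports differ.}
Take $t=1/2$. Put $a=\mu_i(q)$, $b=\mu_i(1-q)$, $b_0=\mu_i(0)$ and $h=(\sqrt b-\sqrt{b_0})^2$. Define $a',b',h'$ likewise from $q'$. The nonnegative vectors with entries $x_k=\sqrt{\mu_i(\pi_k)}-\sqrt{b_0}$ and $x'_k=\sqrt{\mu_i(\theta_k)}-\sqrt{b_0}$ have at most one common support point. So $\langle x,x'\rangle\le\|x\|_\infty\|x'\|_\infty$, and
\[
B_{1/2}=1-\tfrac s2\|x-x'\|^2\le1-\tfrac s2\big[(\sqrt a-\sqrt{a'})^2+h+h'\big].
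\]
As $0\le dh/db\le1$, we have $|h-h'|\le|b-b'|=|a-a'|$. Also $1-sh\ge s(1-b)\ge sa$, and similarly $1-sh'\ge sa'$. Thus
\[
\big|\sqrt{1-sh}-\sqrt{1-sh'}\big|\le\frac{s|a-a'|}{\sqrt{sa}+\sqrt{sa'}}=\sqrt s\,\big|\sqrt a-\sqrt{a'}\big| ,
\]
and therefore
\[
B_{1/2}\le1-\tfrac s2(h+h')-\tfrac12\big(\sqrt{1-sh}-\sqrt{1-sh'}\big)^2=\sqrt{(1-sh)(1-sh')}.
\]
Taking logarithms and summing over workers gives
\[
2D_{1/2}(\pi,\theta)\ge J(1-q,0)+J(1-q',0)\ge J(\pi)+J(\theta).
\]

\paragraph{Case II: the two answers are exchanged.}
Put $\sigma:=2s\mu_i(1/2)\le1/2$, and
\[
x:=\frac{p_i(2q-1)}{2\mu_i(1/2)}\le2q-1,\qquad y:=\frac{p_i(2q'-1)}{2\mu_i(1/2)}\le2q'-1 .
\]
Then
\begin{equation}\label{eq:Bt}
B_t=1-\sigma+\tfrac\sigma2\big[(1+x)^t(1-y)^{1-t}+(1-x)^t(1+y)^{1-t}\big].
\end{equation}
Workers with $p_i=0$ contribute nothing, so assume $x,y>0$.

Suppose first that $q,q'\le4/5$, so that $x,y\le3/5$. Take $t:=y/(x+y)=(2q'-1)/(2q+2q'-2)$, which is the same for all workers. Define
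\[
z:=\tfrac12\log(1-x^2),\quad z':=\tfrac12\log(1-y^2),\quad \bar z:=tz+(1-t)z',\quad f(u):=\log(1-\sigma+\sigma e^u).
\]
Then $z,z'\in[\log\frac45,0]$, $f(z)=\log(1-sH_i(q,1-q))$, and similarly for $z'$. Moreover $B_t=1-\sigma+\sigma e^{\bar z}\cosh\delta$, where
\[
\delta:=t\artanh x-(1-t)\artanh y=\sqrt{t(1-t)xy}\,\sum_{l\ge1}\frac{x^{2l}-y^{2l}}{2l+1}.
\]
Compare this series with $z'-z=\sum_{l\ge1}(x^{2l}-y^{2l})/(2l)$, whose terms all have the same sign. With $R:=t(1-t)(z-z')^2$ we obtain $\delta^2\le0.36R<0.005$. Hence $\cosh\delta-1\le0.55\,\delta^2\le0.2R$.

On $[\log\frac45,0]$ we have $f'\le\sigma$ and $f''(u)\ge\sigma(1-\sigma)e^u\ge0.4\sigma$. Consequently
\[
\log B_t\le f(\bar z)+f'(\bar z)(\cosh\delta-1)\le f(\bar z)+0.2\sigma R\le tf(z)+(1-t)f(z'),
\]
where the last step is strong convexity. Summing over workers yields
\begin{equation}\label{eq:swap}
D_t(\pi,\theta)\ge tJ(q,1-q)+(1-t)J(q',1-q').
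\end{equation}

For general $q,q'$, apply \eqref{eq:swap} to $\min\{q,4/5\}$ and $\min\{q',4/5\}$. For fixed $t$, differentiation shows that \eqref{eq:Bt} is nonincreasing in $x\ge0$ and in $y\ge0$. Restoring $q$ and $q'$ therefore cannot decrease $D_t$. It remains to check that, for $q>4/5$,
\[
J(\pi)\le J(1-q,0)\le J(1/5,0)\le J(4/5,1/5).
\]
The last inequality follows from $2\sqrt{\mu_i(1/5)}\le\sqrt{\mu_i(0)}+\sqrt{\mu_i(4/5)}$. After squaring, this reduces to $\mu_i(0)\le\mu_i(4/5)$. \qed

\section{Performance Analysis of Algorithm~\ref{alg:one}}\label{app:one}

We use the following bound of \citet[Corollary 3.12 and Remark 3.13]{BvH}, in the rectangular form also used by \citet{JC}. Let $X$ be an $n\times m$ matrix with independent centered entries bounded by $B$. Let $\nu$ bound the sum of the variances in each row and each column. Then, for a universal $c>0$ and all $x\geq0$,
\begin{equation}\label{eq:BvH}
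\P\big(\|X\|\ge4\sqrt\nu+x\big)\le(n+m)e^{-cx^2/B^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Note that $S':=s\|p'\|^2\in[S/4,S]$. Restrict $Z$ to the tasks in $\mathcal J$, where $|\mathcal J|\ge m/3$. Put $M:=\E Z/s$ and $X:=Z-\E Z$. Since $M$ has rank at most one, $\|\hat M-M\|\le2\|X\|/s$. Since $\hat M-M$ has rank at most two, $\|\hat M-M\|_F^2\le8\|X\|^2/s^2$.

Let $X^{(k)}$ be the submatrix of $X$ belonging to label $k$, so that $\|X\|^2\le K\max_k\|X^{(k)}\|^2$. Recall that $\min_kM_{ijk}=-p_i'/K$. The minimum is $1$-Lipschitz, and projection onto $[0,1-\xi]$ cannot increase the error. By Cauchy--Schwarz,
\[
\|\hat p-p'\|^2\le\frac{K^2}{|\mathcal J|}\|\hat M-M\|_F^2\le\frac{24K^3}{ms^2}\max_k\|X^{(k)}\|^2 .
\]
Thus $\|\hat p-p'\|\le\delta\|p'\|$ whenever $\max_k\|X^{(k)}\|\le x_0:=\delta\sqrt{msS'/(24K^3)}$.

Each $X^{(k)}$ has independent entries, bounded by $2$ and of variance at most $s$. The first hypothesis gives $4\sqrt{s\max\{n,m\}}\le x_0/2$. By \eqref{eq:BvH}, the failure probability is at most $K(n+m)e^{-cx_0^2}$. The second hypothesis absorbs the prefactor, which proves the first claim.

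For the second claim, apply the first with $\delta/4$. By \eqref{eq:ms} we have $ms\ge1$, so the exceptional event has probability at most $e^{-c\delta^2S}$. Condition on a vector $\hat p$ outside this event. It is independent of the responses to task $j$, and $\|\hat p\|\ge\frac34\|p'\|$. The conditional bias of $\tilde\pi_{jk}$ is at most
\[
|\langle\hat p,p'-\hat p\rangle|/\|\hat p\|^2\le\delta/3 .
\]
Its fluctuation is a sum of independent centered terms bounded by $2/(s\|\hat p\|^2)$, with total variance at most $1/(s\|\hat p\|^2)$. Bernstein's inequality and a union bound over $k$ finish the proof.
\end{proof}

\section{Performance Analysis of Algorithm~\ref{alg:two}}\label{app:two}

\subsection{Decoding with approximate reliabilities}

\begin{lem}\label{lem:plug}
For every $\xi\in(0,1/2)$ there is $\eta>0$, depending only on $(K,\xi)$, with the following property. Let $p,\hat p\in[0,1-\xi]^n$ be deterministic, with $\|\hat p-p\|\le\eta\|p\|$. Let $A_1,\dots,A_n$ be the responses to one task, drawn from \eqref{eq:model} with reliabilities $p$ and soft label $\pi\in\Theta^\circ$. Then, in either setting, the rule \eqref{eq:rule} satisfies
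\[
\P\big(\tp(\hat\pi)\ne\tp(\pi)\big)\le|\G|\,e^{-(1-2\xi)F_p(\pi)} .
\]
\end{lem}

\begin{proof}
In this proof, constants depend only on $(K,\xi)$. All response probabilities $\mu(p_i,\cdot)$ and $\mu(\hat p_i,\cdot)$ lie in $[\xi/K,1]$. Fix $\theta\in\G$ with $\tp(\theta)\ne\tp(\pi)$. It suffices to show that
\begin{equation}\label{eq:goal}
\log\P(\hat\pi=\theta)\le-(1-2\xi)F_p(\pi).
\end{equation}
We choose a small radius $r>0$ in Step 1, and then choose $\eta$ small in terms of $r$.

\paragraph{Step 1: candidates with $\|\theta-\pi\|_\infty\le r$.}
Take $k,k'$ as in \eqref{eq:inv}. Then $d:=\pi_k-\pi_{k'}\in(0,2r]$. Put $a_i=\mu_i(\pi_k)$ and $b_i=\mu_i(\pi_{k'})$, so that $a_i-b_i=p_id$. Exchanging entries $k$ and $k'$ of $\theta$ gives another point of $\G$ with the same bonus. Therefore $\hat\pi=\theta$ implies
\[
\sum_iw_i\big[\one(A_i=k')-\one(A_i=k)\big]\ge0,\qquad
w_i:=\frac{\log\mu(\hat p_i,\theta_{k'})-\log\mu(\hat p_i,\theta_k)}{\theta_{k'}-\theta_k}.
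\]
By the mean value theorem, $w_i=\hat p_i/\mu(\hat p_i,\zeta_i)$ for some $\zeta_i\in[\theta_k,\theta_{k'}]\subset[\pi_k-r,\pi_k+r]$. Hence
\[
0\le w_i\le C\hat p_i,\qquad |w_i-p_i/a_i|\le C(|\hat p_i-p_i|+rp_i).
\]
Let $\Lambda:=\frac{sd^2}4\sum_ip_i^2/a_i\ge d^2S/4$. The Chernoff bound with parameter $d/2$, followed by a Taylor expansion and $b_i\le a_i$, gives
\begin{align*}
\log\P(\hat\pi=\theta)&\le s\sum_i\big[b_i(e^{dw_i/2}-1)+a_i(e^{-dw_i/2}-1)\big]\\
&\le sd^2\sum_i\Big[-\frac{p_iw_i}2+\frac{a_iw_i^2}4\Big]+Cd^3S\\
&=-\Lambda+\frac{sd^2}4\sum_ia_i\Big(w_i-\frac{p_i}{a_i}\Big)^2+Cd^3S
\;\le\;-\big(1-C(r+\eta)\big)\Lambda .
\end{align*}
On the other hand,
\[
H_i(\pi_k,\pi_{k'})\le \frac{p_i^2d^2}{4b_i}\le(1+Cr)\frac{p_i^2d^2}{4a_i}\le Cr^2 .
\]
For small $r$ this implies $F_p(\pi)\le J(\pi_k,\pi_{k'})\le(1+Cr)\Lambda$. So \eqref{eq:goal} holds once $r$ and $\eta$ are small enough. Fix such an $r$.

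\paragraph{Step 2: a Chernoff bound for the other candidates.}
Choose $\theta^0\in\G$ with $\|\theta^0-\pi\|_\infty\le\eta$. For $t\in[0,1]$ and a probability vector $\sigma$, define
\[
G(x,y,\sigma):=\sum_k\mu(x,\pi_k)\Big(\frac{\mu(y,\theta_k)}{\mu(y,\sigma_k)}\Big)^{1-t}-1,\qquad x,y\in[0,1-\xi].
\]
If $\hat\pi=\theta$, the objective in \eqref{eq:rule} is at least as large at $\theta$ as at $\theta^0$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\log\P(\hat\pi=\theta)\le\sum_i\log\big(1+sG(p_i,\hat p_i,\theta^0)\big)+(1-t)(1-\xi)\big(F_{\hat p}(\theta)-F_{\hat p}(\theta^0)\big).
\end{equation}

We now replace $(\hat p,\theta^0)$ by $(p,\pi)$. The derivatives of $G$ of order at most three are bounded by $C$, uniformly in $t$. Also $G(x,0,\sigma)=0$ and $\partial_yG(0,0,\sigma)=(1-t)\sum_k(\theta_k-\sigma_k)=0$. So $G$ and its gradient in $(x,y)$ vanish at $(0,0)$ for every $\sigma$, and the same is true of the derivatives of $G$ along the simplex. Taylor's theorem gives
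\[
|G(x,y,\theta^0)-G(x,x,\pi)|\le C(x+y)|x-y|+C\eta x^2 .
\]
The same bound holds for the change in $H_i$ when the reliability moves from $x$ to $y$ and the arguments move by at most $\eta$. Indeed, $H_i$ is the squared reliability times a function with bounded derivatives.

By Cauchy--Schwarz, $s\sum_i(p_i+\hat p_i)|p_i-\hat p_i|\le3\eta S$. The logarithms involved are Lipschitz, because $1+sG\ge\xi/K$ and, in setting (a), $sH_i\le1/2$. Sorting and taking minima are $1$-Lipschitz in $\ell_\infty$. Finally, $\sum_i\log(1+sG(p_i,p_i,\pi))=-D_t(\pi,\theta)$. Thus \eqref{eq:markov} implies, for all $t\in[0,1]$,
\begin{equation}\label{eq:phi}
\log\P(\hat\pi=\theta)\le-\phi(t)+C\eta S,\qquad
\phi(t):=D_t(\pi,\theta)-(1-t)(1-\xi)\big(F_p(\theta)-F_p(\pi)\big).
\end{equation}

\paragraph{Step 3: candidates with $\|\theta-\pi\|_\infty>r$.}
Let $t_*\in(0,1)$ be given by Proposition~\ref{prop:key}. Substitution gives
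\begin{equation}\label{eq:phi1}
\phi(t_*)\ge(1-\xi)F_p(\pi).
\end{equation}
This alone cannot absorb the term $C\eta S$ when the task is very hard, so we need a second bound.

Let $Y_i:=\log(\mu_i(\theta_{A_i})/\mu_i(\pi_{A_i}))$ if $A_i\ne0$, and $Y_i:=0$ otherwise. Then $-D_{1-\tau}=\sum_i\log\E e^{\tau Y_i}$, and $\mathcal K:=-\sum_i\E Y_i$ is the KL-divergence between the two response laws. Pinsker's inequality gives $\mathcal K\ge2r^2S$. Jensen's inequality and Proposition~\ref{prop:key} give
\[
(1-t_*)\mathcal K\ge D_{t_*}(\pi,\theta)\ge(1-t_*)F_p(\theta),
\]
so $F_p(\theta)\le\mathcal K$. Since $|Y_i|\le Cp_i\one(A_i\ne0)$, we also have $D_{1-\tau}\ge\tau\mathcal K-C\tau^2S$ for $\tau\in[0,1]$. Hence
\[
\phi(1-\tau)\ge\tau\xi\mathcal K-C\tau^2S\ge(2\tau\xi r^2-C\tau^2)S .
\]
With $C\ge1$ and $\tau=\xi r^2/C$, this shows that $\max_t\phi(t)\ge\gamma S$, where $\gamma:=\xi^2r^4/C$.

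Now take $\eta$ so small that the term $C\eta S$ in \eqref{eq:phi} is at most $\xi\gamma S$. By \eqref{eq:phi} and \eqref{eq:phi1},
\[
\log\P(\hat\pi=\theta)\le-(1-\xi)\max_t\phi(t)\le-(1-\xi)^2F_p(\pi),
\]
which proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first bound the cost of the added noise. We have $\mu(p_i',x)\le\mu_i(x)+\xi$. If $\mu_i(\alpha)\ge\rho$, then
\[
\sqrt{\mu(p_i',\alpha)}+\sqrt{\mu(p_i',\beta)}\le\big(1+2\sqrt{\xi/\rho}\big)\big(\sqrt{\mu_i(\alpha)}+\sqrt{\mu_i(\beta)}\big).
\]
So passing from $p$ to $p'$ multiplies each $H_i(\pi_{j(\ell)},\pi_{j(\ell+1)})$, $\ell\le L$, by at least
\[
\lambda:=(1-\xi)^2\big(1+2\sqrt{\xi/\rho}\big)^{-2}.
\]
For $x\in[0,1/2]$,
\[
-\log(1-\lambda x)\ge-\log(1-x)-2(1-\lambda)x\ge-(2\lambda-1)\log(1-x).
\]
Hence $F_{p'}(\pi_j)\ge(2\lambda-1)F_p(\pi_j)$ in both settings. Choose $\xi$ with $(1-2\xi)(2\lambda-1)\ge1-\epsilon$, and take $\eta$ from Lemma~\ref{lem:plug}.

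The vector $\hat p$ assigned to task $j$ is independent of the responses to that task. Apply Theorem~\ref{thm:one} with $\delta=\eta$. Then condition on $\hat p$ and apply Lemma~\ref{lem:plug} with reliabilities $p'$. This gives
\[
\P\big(\tp(\hat\pi_j)\ne\tp(\pi_j)\big)\le e^{-c\eta^2msS}+|\G|\,e^{-(1-\epsilon)F_p(\pi_j)} .
\]
By \eqref{eq:cond} and \eqref{eq:ms}, $ms\ge C$. For large $C$, the first term is therefore at most $e^{-2KS}$, which is at most $e^{-F_p(\pi_j)}$ by \eqref{eq:IJ}. \qed

\section{Proofs of the Converse Results and the Threshold}\label{app:conv}

\subsection{Proof of Theorem~\ref{thm:conv}}

Fix a task, and let $P,P^\dagger$ be the two laws of its responses. Let $\alpha>\beta$ be the exchanged entries, and put $a_i=\mu_i(\alpha)$, $b_i=\mu_i(\beta)$, $H_i=H_i(\alpha,\beta)$ and $J=J(\alpha,\beta)$. Then $\sum\sqrt{PP^\dagger}=\prod_i(1-sH_i)=e^{-J}$, so $Q:=e^J\sqrt{PP^\dagger}$ is a product probability measure.

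Under $Q$, the log-likelihood ratio $Y:=\log(P/P^\dagger)$ is a sum of independent symmetric terms. The $i$-th term takes each of the values $\pm\log(a_i/b_i)$ with probability $s\sqrt{a_ib_i}/(1-sH_i)$, and is zero otherwise. In particular, it is zero if $b_i=0$. The logarithmic mean dominates the geometric mean, so $\sqrt{ab}\,\log^2(a/b)\le4(\sqrt a-\sqrt b)^2$. As $s\le1/2$, it follows that
\[
\E_QY^2\le\sum_i\frac{8sH_i}{1-sH_i}\le16J .
\]
By Jensen's inequality, the Bayes error is
\[
\tfrac12\sum\min\{P,P^\dagger\}=\tfrac12e^{-J}\,\E_Qe^{-|Y|/2}\ge\tfrac12e^{-J-2\sqrt J}.
\]
The two soft labels have different lists, and the posterior factorizes over tasks. So the other tasks do not help, and the probability of being correct on all tasks is at most $\prod_j(1-\varepsilon_j)\le\exp(-\sum_j\varepsilon_j)$. \qed

\subsection{Proof of Corollary~\ref{cor:thr}}

For (i), the hypothesis and \eqref{eq:IJ} imply $2KS\ge\log m$ eventually. Also $n\le mS$ eventually, so $\log(n+m)=O(S)$. By \eqref{eq:ms}, $ms\to\infty$. Hence \eqref{eq:cond} eventually holds for any fixed $C$. Apply Theorem~\ref{thm:main} with $\epsilon/2$ and take a union bound over tasks. When $s\to0$, use setting (b) together with $I\ge(1-s)J$.

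For (ii), combine Theorem~\ref{thm:conv} with $J+2\sqrt J\le(1+\epsilon)J+1/\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:dense}}

For $|v|<1$ let $\pi^v:=\frac{1+v}2e_1+\frac{1-v}2e_2$. The two soft labels in the theorem are $\pi^{v_1}$ and $\pi^{v_2}$, with $v_1=2q-1$ and $v_2=-(2q'-1)$. The block consists of one worker of reliability $1$ and $\lfloor4/(K\omega^2)\rfloor$ workers of reliability $\omega$, where $\omega>0$ is chosen below.

Let $Q_{x,y}$ be the law of the block's responses when the first worker sees soft label $\pi^x$ and the others see $\pi^y$. Put $P_v:=Q_{v,v}$. For $q\le2/3$, concavity of the square root gives $H_i(q,1-q)\le H_i(1-q,0)$. So for $v\in\{v_1,v_2\}$ the minimum in $J(\pi^v)$ is attained by exchanging labels $1$ and $2$. Write $J(\pi^v)=NJ_\omega(v)$. A second-order expansion for the weak workers shows that, as $\omega\to0$,
\begin{align*}
J_\omega(v)&\to-\tfrac12\log(1-v^2)+v^2,\\
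\KL(Q_{x,y},P_v)&\to\KL(\pi^x,\pi^0)-\tfrac12\log(1-v^2)-x\artanh v+(y-v)^2 .
\end{align*}
Therefore
\[
\KL(Q_{x,y},P_v)-J_\omega(v)\to\KL(\pi^x,\pi^0)+y^2-(x\artanh v+2yv).
\]
The first two terms on the right are $O(x^2+y^2)$. The vectors $(\artanh v_1,2v_1)$ and $(\artanh v_2,2v_2)$ are linearly independent, because $\artanh(v)/v$ is even and strictly increasing on $(0,1)$. We can thus choose a small $(x,y)$ for which the limit is negative at both $v_1$ and $v_2$. Then fix $\omega$ and $c>0$ such that $Q:=Q_{x,y}$ satisfies
\[
\KL(Q,P_v)\le(1-2c)J_\omega(v)\qquad\text{for }v\in\{v_1,v_2\}.
\]

Hold the other tasks fixed, and treat their responses as part of the estimator's randomness. Let $\hat g$ be the first entry of the estimated list. Under $Q^{\otimes N}$, one of the events $\{\hat g\ne1\}$ and $\{\hat g\ne2\}$ has probability at least $1/2$. Call it $\mathcal E$. It is an error event under $P_v^{\otimes N}$ for the corresponding $v\in\{v_1,v_2\}$.

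By the law of large numbers, for large $N$,
\[
\log\frac{Q^{\otimes N}}{P_v^{\otimes N}}\le N(1-3c/2)J_\omega(v)
\]
with $Q^{\otimes N}$-probability at least $3/4$. A change of measure now gives, for large $N$,
\[
P_v^{\otimes N}(\mathcal E)\ge\tfrac14e^{-(1-3c/2)J(\pi^v)}\ge e^{-(1-c)J(\pi^v)} ,
\]
as claimed. \qed

\end{document}
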